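# Counting Constraints in Maximum-Margin Sequence Alignment: A Primal Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Joachims, Galor and Elber that their algorithms for learning alignment parameters stop after adding at most $2VR^2/\epsilon^2$ constraints. The original proof converts the training problem to a hard-margin problem, passes to its Wolfe dual, and optimizes over a new multiplier. Ours stays in the given variables and yields the same constant. It uses the sign of one coefficient of a quadratic polynomial and one application of the Cauchy–Schwarz inequality. The underlying geometry is known from work on projection methods and online learning.

## 1 Introduction

The parameters of a sequence alignment model can be learned by requiring that each correct alignment outscore all of its competitors by a margin. This gives a quadratic program with exponentially many constraints. Joachims, Galor and Elber [4] solve it by repeatedly adding a constraint that is violated by more than $\epsilon$ and re-optimizing. Their main theorem bounds the number of additions independently of the total number of constraints. Its proof works in the dual, as do the analyses of general structural SVMs in [10] and of the later algorithms in [3, 6].

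In this paper we prove the theorem without duality. The objective $P$ is a quadratic form, so it can be evaluated on the step $d$ from one solution to the next. Since the old solution was optimal, the step raises the objective by at least $P(d)$. Since the step repairs a violation larger than $\epsilon$, we have $P(d)>\epsilon^2/(2R^2)$. These two facts are the whole proof.

Both facts have a history. The first is the Pythagorean inequality for convex sets, which drives the outer approximation methods in [1, 2] and, with relative entropy, the analysis of totally corrective boosting [11]. That a violated constraint forces a long step is the basis of the classical convergence arguments for cutting planes [5, 8]. The closest earlier work is that of Li and Long [7], who combine the two ideas to bound the number of mistakes and margin violations in online hard-margin classification. Our contribution is a direct form of this argument for the soft-margin problem of [4]. We compare the proofs in Section 4.

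## 2 Sequence Alignment

An alignment $a$ of two sequences $s_1,s_2$ is a list of operations such as matches, substitutions, insertions and deletions. Each operation has an attribute vector, and $\Psi(s_1,s_2,a)$ is the sum of these vectors. Under a parameter vector $w$, the alignment has score $w^T\Psi(s_1,s_2,a)$. A pair of sequences has finitely many alignments, and the best ones are found by dynamic programming [9].

## 3 The Maximum-Margin Training Problem

Given are $n$ training examples and a constant $C>0$. The unknown is $z=(w,\xi)$, where $\xi\in\mathbb R^n$ holds one slack variable per example. Both training problems of [4] have the form

$$\min_z\quad P(z)=\tfrac12\|w\|^2+C\sum_{i=1}^n\xi_i^2\qquad\text{subject to}\quad \ell(z)\ge1\ \text{ for all }\ell\in\mathcal L. \tag{1}$$

Each member of the finite set $\mathcal L$ is a linear function

$$\ell(z)=\delta^Tw+\xi_i, \tag{2}$$

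given by an example $i$ and a difference $\delta$ of two feature vectors. We write $V$ for the minimum of (1) and put

$$R^2=\max_{\ell\in\mathcal L}\|\delta\|^2+\frac1{2C}. \tag{3}$$

The point $w=0$, $\xi=(1,\dots,1)$ is feasible, and $P$ is positive definite. Hence $V\le Cn$, and $P$ has a unique minimizer subject to any subset of the constraints. The two tasks differ only in the vectors $\delta$ and in how the constraints are grouped.

### 3.1 Alignment Prediction

Example $i$ consists of a native sequence $s_i^N$, a homolog $s_i^H$, and their correct alignment $a_i$. It contributes one group of constraints, with

$$\delta=\Psi(s_i^N,s_i^H,a_i)-\Psi(s_i^N,s_i^H,a),\qquad a\ne a_i.$$

This is problem (21)–(24) of [4].

### 3.2 Homology Prediction

Here example $i$ also has a set $S_i^D$ of decoys. Each decoy $s\in S_i^D$ contributes one group, with

$$\delta=\Psi(s_i^N,s_i^H,a_i)-\Psi(s_i^N,s,a),\qquad a\text{ any alignment of }s_i^N\text{ and }s.$$

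This is problem (27)–(30) of [4].

## 4 Training Algorithm

Figure 1 states both algorithms of [4] in this notation.[^1] Minimizing $\ell(z)$ over a group amounts to finding its highest-scoring alignment.

> Input: the groups of constraints, tolerance $\epsilon\ge0$.
>
> $K=\emptyset$, $z=0$
>
> repeat
>
> - for each group $G$
>   - find $\ell\in G$ with the smallest value $\ell(z)$
>   - if $\ell(z)<1-\epsilon$
>     - add $\ell$ to $K$
>     - replace $z$ by the minimizer of $P$ subject to the constraints in $K$
>
> until a full pass leaves $K$ unchanged
>
> Output: $z=(w,\xi)$

Figure 1: The training algorithm of [4], for either task.

Initially and after each update, $z$ minimizes $P$ subject to $K$. The solution of (1) also satisfies the constraints in $K$, so throughout the run

$$P(z)\le V. \tag{4}$$

For completeness, we first repeat the correctness argument of [4].

**Theorem 1** (CORRECTNESS)
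*The output satisfies $P(z)\le V$ and $\ell(z)\ge1-\epsilon$ for all $\ell\in\mathcal L$. If $\epsilon=0$, it is the solution of (1).*

**Proof** The first inequality is (4). The last pass leaves $z$ unchanged and checks the second inequality for the smallest value in every group. If $\epsilon=0$, the output is therefore feasible with objective at most $V$. ∎

We now come to the main theorem, Theorem 2 of [4].

**Theorem 2** (TERMINATION)
*For either task and any $\epsilon>0$, the algorithm terminates, and the number of constraints it adds is at most*

$$\frac{2VR^2}{\epsilon^2}.$$

**Proof** Suppose that adding the constraint $\ell$ in (2) moves the solution from $z$ to $z+d$, where $d=(u,\eta)$.

Both points satisfy the old constraints, and so does the segment between them. As $z$ is optimal for those constraints, the polynomial

$$P(z+td)=P(z)+bt+P(d)\,t^2$$

takes its minimum over $0\le t\le1$ at $t=0$. Its linear coefficient $b$ is therefore nonnegative, and $t=1$ gives

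$$P(z+d)\ge P(z)+P(d). \tag{5}$$

The new constraint has $\ell(z)<1-\epsilon$ and $\ell(z+d)\ge1$, so $\ell(d)>\epsilon$. By Cauchy–Schwarz,

$$\epsilon^2<(\delta^Tu+\eta_i)^2\le\Big(\|\delta\|^2+\frac1{2C}\Big)\Big(\|u\|^2+2C\eta_i^2\Big)\le2R^2P(d). \tag{6}$$

Thus each addition raises the objective by more than $\epsilon^2/(2R^2)$. The objective starts at $0$ and never exceeds $V$, so there are at most $2VR^2/\epsilon^2$ additions. The first pass without an addition ends the run. ∎

The scaling claimed in [4] follows. If the sequences have length at most $L$ and the attribute vectors have norm at most $B$, then an alignment has at most $2L$ operations and $\|\delta\|\le4LB$. With $V\le Cn$, the algorithm adds at most $n(32CL^2B^2+1)/\epsilon^2$ constraints.

The final counting step above is the one used in [4]. The difference lies in how the increase per constraint is obtained. There, the problem is rewritten as a hard-margin problem and its Wolfe dual is formed. Strong duality and the expansion of the optimal weight vector in the multipliers then turn the violation into a dual ascent direction, along which a line search is solved. Inequalities (5) and (6) replace all of these steps. Of the hard-margin reformulation, only the weights in (6) remain.

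Li and Long [7] also avoid the dual. They analyze a relaxed algorithm that keeps two half-spaces, show that both constraints are binding after a mistake, and apply Pythagoras' theorem. One could obtain Theorem 2 by combining the hard-margin reformulation with an adaptation of their analysis to the full working set. Our proof rests on the same geometry, so the saving over that route is smaller than the saving over the dual proof. It needs no auxiliary algorithm or half-space, no knowledge of which constraints bind, and no description of the iterates as points of minimum norm.

The last point matters when the slacks enter the objective linearly, because the objective is then no longer a squared norm. This case is not part of Theorem 2, but the same segment argument recovers the bound that [10] derives from the dual for the 0/1-loss (with $C$ normalized differently there).

**Proposition 1** *Replace $P$ by $P_1(z)=\frac12\|w\|^2+C\sum_i\xi_i$, and impose $\xi\ge0$ in every quadratic program. Let $\epsilon>0$, and let $\rho>0$ bound all the norms $\|\delta\|$. Then the algorithm adds at most $\max\{2n/\epsilon,\ 8Cn\rho^2/\epsilon^2\}$ constraints.*

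**Proof** Let a new constraint for example $i$ move the solution from $z=(w,\xi)$ to $z'=(w',\xi')$, and put $r=\|w'-w\|$. Every product $\delta^Tw$ changes by at most $\rho r$. So the new constraint forces $\xi_i'>\xi_i+\epsilon-\rho r$, while a slack of $\xi_i+\rho r$ suffices at $w'$ for the old constraints of example $i$. Lowering $\xi_i'$ by $h=\max\{0,\epsilon-2\rho r\}$ therefore turns $z'$ into a point $y$ that is feasible for the old program.

The polynomial $P_1(z+t(y-z))$ has quadratic coefficient $r^2/2$ and takes its minimum over $[0,1]$ at $0$. As in (5), this gives $P_1(y)\ge P_1(z)+r^2/2$. With $s=2\rho r/\epsilon$ and $m=\min\{\epsilon^2/(8\rho^2),\ C\epsilon/2\}$, we get

$$P_1(z')-P_1(z)\ \ge\ \tfrac12r^2+Ch\ \ge\ m\big(s^2+2\max\{0,1-s\}\big)\ \ge\ m\big(1+(1-s)^2\big)\ \ge\ m.$$

The objective starts at $0$ and never exceeds $Cn$, so there are at most $Cn/m$ additions. ∎

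## 5 Example

A small instance of Homology Prediction shows that the constant in Theorem 2 cannot be lowered. In example $i$, let the native and the homolog both be the single letter $i$, aligned by a match, and let the only decoy be the letter $n+1$. Give a match of the letter $i\le n$ the attribute vector $e_i\in\mathbb R^n$, and give all other operations the zero vector.

The constraints are $w_i+\xi_i\ge1$, and $R^2=1+1/(2C)$. The program splits into $n$ independent parts, each with solution $w_i=1/R^2$, $\xi_i=1/(2CR^2)$ and value $1/(2R^2)$. Hence $2VR^2=n$. For every $0<\epsilon<1$ the algorithm adds all $n$ constraints, and the bound $n/\epsilon^2$ tends to $n$ as $\epsilon\to1$.

## 6 Conclusions

We proved the termination theorem of [4] for both learning tasks, with its original constant and without duality. The proof uses only that consecutive solutions are joined by a segment feasible for the older program, and that the newer solution repairs a violation larger than $\epsilon$. It therefore applies unchanged to any rule for selecting such a violated constraint.

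[^1]: In [4], the restriction $a\ne a_i$ is printed in the Homology Prediction algorithm instead of the Alignment Prediction algorithm. We place it where the quadratic programs of [4] have it, as the proofs there also require. Without it, the Alignment Prediction algorithm can add constraints $\xi_i\ge1$ that are not in its program. Our proof covers that version too, provided these constraints are included in $\mathcal L$ when $V$ is defined.
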